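# Eliminating All Bad Stationary Points Takes $(k-1)(d-1)$ Added Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

One special neuron and a regularizer are known to remove the bad local minima of a neural network. We determine the cost of removing the saddle points as well. Suppose the data come from a ReLU network with $k$ neurons in dimension $d$, where $k$ is a prime power. Allow any regularizer and any number of auxiliary neurons that end up inactive. We prove that every stationary point of a coercive loss can be made optimal if and only if the trained network keeps at least $(k-1)(d-1)$ extra neurons. For other $k$, this count is asymptotically exact. Below the threshold, each extra neuron buys exactly one more descent direction at the worst saddle point.

## 1 Introduction

The loss of a neural network can have suboptimal local minima even when the data are generated by a network of the same architecture [1]. One response is to change the loss. Liang, Sun, Lee and Srikant [2] showed that one exponential neuron and a quadratic regularizer make every local minimum global. The added neuron is inactive at these minima, so the original network is optimal there. This modification can send bad minima to infinity [3, 4]. Later work gave coercive losses without bad local minima, using more neurons than samples [5]. For one hidden layer and Gaussian inputs, a designed objective removes the bad local minima with no extra neurons [6].

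These results leave saddle points in place. Even strict saddle points can delay gradient descent exponentially [7], and degenerate ones can hide hard learning problems [8]. It is therefore natural to ask whether a small modification can remove *all* bad stationary points.

Many saddle points of the usual loss arise by duplicating neurons [9, 10, 11]. They reflect the permutation symmetry of the trained network, which a regularizer can break. Moreover, a single extra neuron already connects the symmetric copies of a global minimum [10]. One might thus expect a few neurons and a well-chosen regularizer to suffice. We show that they do not. The network that *generates* the data also has a permutation symmetry, and no regularizer can break that one.

Obstructions of this kind go back to Smale [12] and Vassiliev [13], who used the impossibility of continuously ordering the roots of a polynomial to bound the branching of root-finding algorithms. Related results rule out continuous best approximation by networks [14] and continuous canonicalization of point clouds [15]. The theory of continuous widths [16] bounds the number of parameters in terms of the dimension of the target class. Our lower bound on the number of parameters is about $d$ times that dimension. We know of no earlier result giving the width at which saddle points become removable.

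### 1.1 Our Contributions

We consider a teacher with $k$ neurons and a student with $m$ neurons. The training objective may use arbitrary auxiliary parameters, including the special neurons of [2].

- For prime powers $k$, all bad stationary points can be eliminated if and only if $m\ge k+(k-1)(d-1)$. For general $k$, the threshold is determined up to a factor tending to one.
- Below the threshold, adding $j$ neurons can eliminate the suboptimal stationary points with at most $j$ negative Hessian eigenvalues. It cannot also eliminate those with $j+1$. Removing bad local minima is the case $j=0$.
- The obstruction persists for orthonormal teachers and approximate learning. For even $k\le d/2$ and bounded total weight, order $kd$ neurons are needed to keep the relative error small at every stationary point. The same bound applies to every training algorithm that is continuous in the labels.

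Section 2 fixes notation, Section 3 states the main result, and Section 4 extends it. Section 5 explains the proof and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Teachers.** Let $k,d\ge2$. The input $x\in\mathbb R^d$ is standard Gaussian, $\tilde x=(x,1)$, and $\sigma(t)=\max\{t,0\}$. Norms and inner products of functions are those of Gaussian $L^2$. A teacher $V=(v_1,\dots,v_k)$, with $v_i\in\mathbb R^{d+1}$, produces the label

$$f_V(x)=\sum_{i=1}^k\sigma(v_i^\top\tilde x).$$

We write $\mathcal C$ for either of two compact classes of teachers.

- In $\mathcal C_{\rm box}$, we have $v_i=(u_i,1)$ with $u_i\in[1,2]^d$ and $\|u_i-u_{i'}\|_\infty\ge1/k$ for $i\ne i'$.
- In $\mathcal C_{\rm orth}$, we have $v_i=(u_i,0)$ with $u_1,\dots,u_k$ orthonormal.

The symmetric group $S_k$ acts freely on both classes and preserves $f_V$. We write $k_0$ for the largest prime power not exceeding $k$.

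**Students.** A student of width $m$ is

$$f(x;\theta)=\sum_{l=1}^m a_l\,\sigma(w_l^\top\tilde x),\qquad \theta=(a_l,w_l)_{l\le m}.$$

The first $d$ coordinates of $w_l$ are denoted by $\bar w_l$.

**Objectives.** An objective of width $m$ is a family of functions $L(\cdot\,;V):\mathbb R^P\to\mathbb R$, together with a continuous map $\xi\mapsto\theta(\xi)$ that reads off the student. The number $P$ is arbitrary. A point $\xi$ *recovers the teacher* if $f(\cdot\,;\theta(\xi))=f_V$. It is *stationary* if $0$ belongs to the Clarke subdifferential $\partial L(\xi;V)$.

An objective is *smooth* if it has two derivatives in $\xi$, jointly continuous in $(\xi,V)$. The *index* of a stationary point is then the number of negative eigenvalues of its Hessian.

## 3 Main Result

### 3.1 Assumptions

**Assumption 1 (Dependence on the data).** *The function $L(\cdot\,;V)$ is locally Lipschitz and depends on $V$ only through $f_V$. On every ball, it is continuous in $V$ for the Lipschitz norm (the supremum norm plus the Lipschitz constant).*

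This covers the squared loss of any locally Lipschitz model with any locally Lipschitz regularizer. The loss may be taken over the population or over any fixed sample of inputs. The regularizer may treat every neuron differently.

**Assumption 2 (No escape to infinity).** *As $|\xi|\to\infty$, we have $L(\xi;V)\to\infty$ uniformly in $V\in\mathcal C$. The stationary points of all the functions $L(\cdot\,;V)$ lie in one bounded set.*

Some condition of this kind is needed. Otherwise, adding a term $e^t$ in a new variable $t$ would remove every stationary point.

### 3.2 Main Result

Our positive result uses the scheme of [2]: special neurons are added to the output, and a regularizer is added to the loss. Let $g_1,g_2,\dots$ be the orthonormal Hermite polynomials on $\mathbb R^d$. For $z\in\mathbb R^N$, set

$$L(\theta,z;V)=\Big\|f(\cdot\,;\theta)+\sum_{s=1}^N\big(z_s-\langle f(\cdot\,;\theta),g_s\rangle\big)g_s-f_V\Big\|^2+R(\theta,z).\tag{1}$$

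The regularizer $R$ does not depend on the teacher. The special neurons $g_s$ are *inactive* when their coefficients in (1) vanish.

**Theorem 1.** *Consider the class $\mathcal C_{\rm box}$.*

*(i) Let $m<k+(k_0-1)(d-1)$. Every objective of width $m$ satisfying Assumptions 1 and 2 has, for some teacher, a stationary point that does not recover the teacher.*

*(ii) Let $m\ge k+(k-1)(d-1)$. There are $N$ and a smooth regularizer $R$ such that (1) satisfies both assumptions and has exactly one stationary point for each teacher. This point is a global minimum, its special neurons are inactive, and it recovers the teacher.*

**Remarks:** (i) The lower bound does not restrict the auxiliary parameters. No number of neurons that end up inactive can replace one permanent neuron. (ii) It also covers reparametrizations and continuous pruning rules, since these can be absorbed into $\theta(\xi)$. (iii) Part (ii) is an existence result. We do not bound $N$ or the cost of evaluating $R$.

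The two parts meet when $k=k_0$, and $k_0/k\to1$ by the prime number theorem. This gives the following corollary.

**Corollary 1.** *The least number of permanent neurons that must be added to eliminate all bad stationary points is $(k-1)(d-1)$ when $k$ is a prime power. In general it is $(1-o(1))(k-1)(d-1)$ as $k\to\infty$, uniformly in $d$.*

## 4 Extensions

### 4.1 Adding Fewer Neurons

The next theorem describes what each neuron achieves before the threshold is reached.

**Theorem 2.** *Consider $\mathcal C_{\rm box}$ and smooth objectives of width $m=k+j$, $j\ge0$, satisfying Assumptions 1 and 2.*

*(i) There is such an objective for which every stationary point of index at most $j$ is a global minimum and recovers the teacher.*

*(ii) If $j<(k_0-1)(d-1)$, no such objective has this property for all stationary points of index at most $j+1$.*

**Remarks:** (i) The objective in part (i) is the squared loss of an auxiliary linear output, plus a regularizer independent of the teacher. (ii) For $j=0$, it is coercive and all its suboptimal stationary points are strict saddles. Thus bad local minima can be removed at the teacher's own width, while removing saddle points multiplies the width by about $d$.

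### 4.2 Orthonormal Teachers and Large Error

Theorem 1 concerns exact recovery, and its teachers have correlated neurons. Neither feature is responsible for the order $kd$.

**Theorem 3.** *Let $k<d$ be even, and consider an objective on $\mathcal C_{\rm orth}$ satisfying Assumptions 1 and 2.*

*(i) For every $\tau\in(0,1)$, there are a teacher, a stationary point and a partition of the teacher's weights into $k/2$ pairs with the following property. All but at most $m/(\tau^2(d-k+1))$ pairs $\{u,u'\}$ satisfy*

$$\Big|\bar w_l^\top\frac{u-u'}{\sqrt2}\Big|\le\tau|\bar w_l|\qquad\text{for every }l\le m.$$

*(ii) Let the student use any 1-Lipschitz activation. If $\Lambda\ge1$ and $m\le k(d-k+1)/(400\Lambda)$, then some teacher has a stationary point at which*

$$\sum_l|a_l||\bar w_l|>\Lambda k\qquad\text{or}\qquad\|f(\cdot\,;\theta)-f_V\|^2\ge10^{-4}k.\tag{2}$$

*(iii) Let the student be any function of $\bar w_1^\top x,\dots,\bar w_m^\top x$, such as a network of any depth. If $m\le d-k$, then some teacher has a stationary point with squared error at least $10^{-4}k$.*

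*Conversely, the conclusion of Theorem 1(ii) holds for $\mathcal C_{\rm orth}$ whenever $m\ge kd$.*

**Remarks:** (i) The teacher has total weight $k$ and variance less than $k/2$. The error in (2) is therefore a constant fraction of the variance. (ii) Exact recovery by a ReLU student requires a neuron parallel to each teacher neuron (Appendix A). Letting $\tau\uparrow1/\sqrt2$ in part (i) then gives $m\ge k(d-k+1)/4$, with no bound on the weights.

### 4.3 Training Algorithms

Call a training algorithm *continuous* if its output is continuous in $V$ and depends only on $f_V$. For a student with a $C^1$ activation, examples include any fixed number of steps of gradient descent, SGD or Adam on the squared loss. Here the inputs, the initialization and the random seed are held fixed.

**Corollary 2.** *Let $k<d$ be even and $\Lambda\ge1$. Run $T$ continuous algorithms, each returning a student of width $m$ with a 1-Lipschitz activation. If $Tm\le k(d-k+1)/(400\Lambda)$, there is one orthonormal teacher for which all $T$ outputs satisfy (2).*

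Thus a fixed list of initializations that serves every teacher needs total width of order $kd$. This is a worst-case statement. A narrower network may still learn each fixed teacher with high probability over its initialization.

### 4.4 Neurons

The lower bounds use the activation only to identify teacher neurons inside the student.

**Proposition 1.** *Theorems 1(i) and 2(ii) remain true if teacher and student both use the exponential, the hyperbolic tangent or the sigmoid in place of the ReLU.*

## 5 Proof Idea

### 5.1 Important Lemmas

A wide student can represent a teacher by splitting each teacher neuron among several of its own. Let $\mathsf H(k,m)$ be the set of nonnegative $k\times m$ matrices whose rows sum to one and whose columns each have at most one nonzero entry. Its cells are products of simplices, indexed by $k$ disjoint nonempty subsets of $\{1,\dots,m\}$. Hence it has dimension $m-k$, and it is empty if $m<k$. The group $S_k$ acts freely by permuting rows. In combinatorics this space is the complex $\mathrm{Hom}(K_k,K_m)$ [17].

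For any $k\times m$ matrix $c$, let $\vartheta(c,V)$ be the student with $a_l=1$ and $w_l=\sum_ic_{il}v_i$. All equivariant maps below are continuous.

**Lemma 1.** *If $c\in\mathsf H(k,m)$, then $\vartheta(c,V)$ recovers $V$. Conversely, the pairs $(V,\theta)$ with $V\in\mathcal C$ and $f(\cdot\,;\theta)=f_V$ have an invariant open neighborhood $\mathcal U$ that maps equivariantly to $\mathsf H(k,m)$. Here $S_k$ acts on $V$ only.*

Stationary points need not vary continuously with the teacher. The next lemma shows that they nevertheless retain the cohomology of any family of teachers.

**Lemma 2.** *Suppose Assumptions 1 and 2 hold. Let $G\subseteq S_k$, let $X$ be a finite free $G$-complex, and fix an equivariant map $X\to\mathcal C$. Put $B=X/G$, and let $Z\subset B\times\mathbb R^P$ be the set of pairs $(b,\xi)$ with $\xi$ stationary for the teacher $b$. For every open $U\supset Z$, the pullback $H^*(B)\to H^*(U)$ is injective, with any local coefficients.*

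### 5.2 Facts from Topology

Let $\mathrm{Conf}_k$ be the space of ordered $k$-tuples of distinct points of $\mathbb R^d$. Let $W_k$ be the space of vectors in $\mathbb R^k$ with sum zero, on which $S_k$ permutes coordinates.

**Fact A** (Blagojević and Ziegler [18]). The space $\mathrm{Conf}_k$ equivariantly deformation retracts onto a finite regular free $S_k$-complex $X_k$ of dimension $(k-1)(d-1)$. If $k$ is a prime power, there is no equivariant map from $X_k$ to the unit sphere of $W_k^{\oplus(d-1)}$.

**Fact B** (Babson and Kozlov [17]). For $m\ge k$, the complex $\mathsf H(k,m)$ is nonempty and $(m-k-1)$-connected.

**Fact C** (obstruction theory; see [19]). For a finite group $G$, a free $G$-complex of dimension at most $n$ maps equivariantly to every nonempty $(n-1)$-connected $G$-space. A rank $n$ vector bundle over a complex of dimension at most $n$ has a nowhere zero section if and only if its Euler class vanishes. The coefficients of this class are twisted by the orientation of the bundle.

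### 5.3 Proof Sketch of Theorem 1

First take $k=2$. The direction of $u_1-u_2$ ranges over a sphere $S^{d-1}$, and antipodal directions describe the same labels. Suppose a continuous rule produces a student that recovers the teacher. Each student neuron is strictly closer to $v_1$ than to $v_2$ on an open subset of the sphere containing no antipodal pair. These $m$ sets cover the sphere, so the Borsuk–Ulam theorem gives $m\ge d+1$.

This width is also enough. Associate the student neurons with the vertices of a simplex centered at the origin. Each one copies the teacher neuron having the larger inner product with its vertex, with a weight that fades to zero at a tie.

For general $k$, suppose every stationary point recovers the teacher. By Lemma 1, a neighborhood of the stationary set maps to a complex of dimension $m-k$. By Fact A and Lemma 2, a class of degree $(k_0-1)(d-1)$ pulled back from that complex is nonzero. This proves part (i).

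For part (ii), Facts A–C give a continuous rule for splitting the teacher's neurons. The special neurons measure finitely many moments of the labels, which determine the teacher. The regularizer pulls the student toward the corresponding splitting.

## 6 Conclusions

Auxiliary neurons that end up inactive can remove bad local minima, but they cannot remove all saddle points. That requires permanent neurons. Each one raises the least index of a suboptimal stationary point by one, and for prime powers $k$ these points can disappear after exactly $(k-1)(d-1)$ additions.

We have not determined the exact threshold for other $k$. It also remains open whether width $O(kd)$ can be achieved by an efficiently computable regularizer, or without auxiliary neurons.

## References

[1] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

[2] S. Liang, R. Sun, J. D. Lee and R. Srikant. Adding one neuron can eliminate all bad local minima. *NeurIPS*, 2018.

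[3] K. Kawaguchi and L. P. Kaelbling. Elimination of all bad local minima in deep learning. *AISTATS*, 2020.

[4] J. Sohl-Dickstein and K. Kawaguchi. Eliminating all bad local minima from loss landscapes without even adding an extra unit. arXiv:1901.03909, 2019.

[5] S. Liang, R. Sun and R. Srikant. Revisiting landscape analysis in deep neural networks: eliminating decreasing paths to infinity. arXiv:1912.13472, 2019.

[6] R. Ge, J. D. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.

[7] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NIPS*, 2017.

[8] Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

[9] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

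[10] B. Şimşek, F. Ged, A. Jacot, F. Spadaro, C. Hongler, W. Gerstner and J. Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*, 2021.

[11] T. Ding, D. Li and R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.

[12] S. Smale. On the topology of algorithms, I. *J. Complexity*, 1987.

[13] V. A. Vassiliev. Braid group cohomologies and algorithm complexity. *Funct. Anal. Appl.*, 1988.

[14] P. C. Kainen, V. Kůrková and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 1999.

[15] N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

[16] R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.

[17] E. Babson and D. N. Kozlov. Complexes of graph homomorphisms. *Israel J. Math.*, 2006.

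[18] P. V. M. Blagojević and G. M. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel J. Math.*, 2014.

[19] N. Steenrod. *The Topology of Fibre Bundles*. Princeton, 1951.

[20] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[21] A. Dold. The fixed point transfer of fibre-preserving maps. *Math. Z.*, 1976.

[22] J. Milnor. *Lectures on the h-Cobordism Theorem*. Princeton, 1965.

[23] A. C. Lazer and S. Solimini. Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Anal.*, 1988.

[24] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.

# Appendix

## A Proof of Lemma 1

The first claim follows from the positive homogeneity of $\sigma$. For the second, define

$$c_{il}(V,\theta)=\Big[\min_{i'\ne i}\operatorname{dist}(w_l,\mathbb Rv_{i'})-\operatorname{dist}(w_l,\mathbb Rv_i)\Big]_+.$$

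This matrix is continuous and equivariant, and each column has at most one nonzero entry. Let $\mathcal U$ be the open set where every row is nonzero. Dividing each row by its sum maps $\mathcal U$ to $\mathsf H(k,m)$.

Suppose $f(\cdot\,;\theta)=f_V$. The teacher's hyperplanes $\{v_i^\top\tilde x=0\}$ are distinct, and $f_V$ is not differentiable at points lying on exactly one of them. The student is differentiable outside its own hyperplanes. Since a hyperplane is not covered by finitely many others, each $v_i$ is parallel to some nonzero $w_l$. Then $c_{il}>0$, so $(V,\theta)\in\mathcal U$. ∎

## B Proof of Lemma 2

The proof combines the degree argument for coercive functions [20] with the idea of Dold's transfer [21]. By Assumption 1, the objective descends to a family $L_b$, $b\in B$. The same assumption makes $\partial L_b(\xi)$ upper semicontinuous in $(b,\xi)$, so $Z$ is closed. Choose $r$ with $Z\subset B\times\{|\xi|<r\}$.

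**A vector field vanishing exactly on $Z$.** At a point outside $Z$, some unit vector has positive inner product with every element of $\partial L_b(\xi)$. It keeps this property nearby. Combine these vectors by a locally Lipschitz partition of unity, multiply by $\min\{1,\operatorname{dist}(\cdot,Z)\}$, and extend by zero on $Z$.

This gives a bounded continuous field $g:B\times\mathbb R^P\to\mathbb R^P$. Outside $Z$, it is locally Lipschitz and has positive inner product with every subgradient.

**Its degree is one.** Fix $b$, and let $\Phi_t$ be the flow of

$$-\min\{1,(|\xi|-r)_+\}\,g(b,\xi).$$

The function $L_b$ strictly decreases along orbits in $\{|\xi|>r\}$, at a rate bounded below on compact subsets. The set

$$A=\Big\{L_b\le\max_{|\xi|\le r+1}L_b\Big\}$$

is compact. Take a sphere $\Sigma$, centered at the origin, strictly enclosing it. Until it enters $A$, an orbit from $\Sigma$ stays in the compact set $\{|\xi|\ge r+1,\ L_b\le\max_\Sigma L_b\}$. Hence $\Phi_t(\Sigma)\subset A$ for large $t$.

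For $t>0$, the maps $(\xi-\Phi_t(\xi))/t$ do not vanish on $\Sigma$. They tend to $g(b,\cdot)$ as $t\to0$. For large $t$ they are homotopic to the identity without zeros, because $|\Phi_t(\xi)|<|\xi|$. Thus $g(b,\cdot)$ has degree one on $\Sigma$, and therefore on the sphere of radius $r$.

**Injectivity.** Put $E=B\times\mathbb R^P$, with projection $p:E\to B$. Let $\iota$ generate $H^P(\mathbb R^P,\mathbb R^P\setminus0;\mathbb Z)$, so that $g^*\iota\in H^P(E,E\setminus Z)$. By the degree computation, its restriction to $(E,B\times\{|\xi|\ge r\})$ is the Thom class of the trivial bundle.

Suppose $p^*\alpha$ vanishes on $U$. Excision identifies $H^*(E,E\setminus Z)$ with $H^*(U,U\setminus Z)$, so $p^*\alpha\smile g^*\iota=0$. The product of $p^*\alpha$ with the Thom class is therefore zero. The Thom isomorphism gives $\alpha=0$. ∎

## C Proof of Theorem 1

### C.1 Important Lemmas

**Lemma 3.** *Let $S_k$ act linearly on a Euclidean space, and let $A$ be a compact invariant subset that maps equivariantly to $\mathsf H(k,m)$. Then there is a smooth, compactly supported, equivariant map $c$ from the whole space to $\mathbb R^{k\times m}$ with $c(A)\subset\mathsf H(k,m)$.*

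**Proof.** Extend the given map continuously and average over $S_k$, obtaining an equivariant map $c^0$. Let

$$O_{il}=\{c^0_{il}>c^0_{i'l}\text{ for all }i'\ne i\}.$$

For fixed $l$ these open sets are disjoint, and for fixed $i$ they cover $A$. Choose smooth functions $\varphi_{il}\ge0$ that are positive exactly on $O_{il}$. Averaging makes the matrix $\varphi$ equivariant without changing these positivity sets. Normalize its rows near $A$, and multiply by an invariant cutoff equal to one on $A$. ∎

Write $M(f)=(\langle f,g_s\rangle)_{s\le N}$. Let $\mathcal R$ be the open set of teachers whose $v_i$ have nonzero weight parts, are pairwise nonparallel, and have no nonempty subfamily summing to zero. Both classes $\mathcal C$ lie in $\mathcal R$.

**Lemma 4.** *For some $N=N_0$, there are an open set $O\subset\mathbb R^{N_0}$ containing $\{M(f_V):V\in\mathcal C\}$ and a smooth map $\widehat V:O\to\mathcal R/S_k$ such that $\widehat V(M(f_V))$ is the orbit of $V$ for all $V\in\mathcal C$.*

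**Proof.** First, $f_V$ determines the orbit of $V\in\mathcal R$. Its hyperplanes and gradient jumps determine each $v_i$ up to sign. Since $\sigma(t)-\sigma(-t)=t$, changing signs preserves $f_V$ only if the changed vectors sum to zero.

Next, $V\mapsto M(f_V)$ is smooth on $\mathcal R$. Indeed, for a unit vector $e$, the expectation of $g_s(x)$ given $e^\top x=t$ is a polynomial in $(e,t)$. Each neuron's contribution is thus a Gaussian integral of a polynomial over a half-line, with smoothly varying coefficients and endpoint.

The derivative in direction $(\dot v_i)$ is $M$ applied to

$$\sum_i\mathbf 1\{v_i^\top\tilde x>0\}\,\dot v_i^\top\tilde x.$$

Across the $i$-th hyperplane, the affine formula for this function changes by $\dot v_i^\top\tilde x$. It therefore vanishes only when all $\dot v_i=0$.

The Hermite polynomials are complete. Hence the moment map is an immersion at any given orbit for large $N$, and it separates any two given orbits for large $N$. Both properties are open and persist as $N$ grows, and immersions are locally injective. By compactness, one $N_0$ gives an embedding of a neighborhood of $\mathcal C/S_k$. Compose its inverse with a tubular retraction. ∎

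### C.2 Proof of Part (i)

Put $G=S_{k_0}$, $X=X_{k_0}$ and $n=(k_0-1)(d-1)$.

We first map $X$ equivariantly into $\mathcal C_{\rm box}$. Given $u_1,\dots,u_{k_0}$, append the points $(\max_i|u_i|+t)e_1$ for $t=1,\dots,k-k_0$. Rescale so that the least $\ell_\infty$ distance among the $k$ points is one. Then replace each coordinate $u_{iq}$ by

$$1+\frac1k\operatorname{Leb}\Big((-\infty,u_{iq}]\cap\bigcup_{i'}[u_{i'q},u_{i'q}+1]\Big).$$

The new coordinates lie in $[1,2]$, and a gap of at least one becomes a gap of at least $1/k$. All steps are continuous and $G$-equivariant.

Consider the rank $n$ bundle $\nu=X\times_GW_{k_0}^{\oplus(d-1)}$ over $B=X/G$. By Fact A it has no nowhere zero section. By Fact C, its Euler class $e(\nu)$ is nonzero.

Suppose every stationary point recovers the teacher. Let $\widetilde U\subset X\times\mathbb R^P$ be the preimage of the set $\mathcal U$ of Lemma 1. Then $U=\widetilde U/G$ is an open neighborhood of $Z$. By Lemma 2, $e(\nu)$ pulls back to a nonzero class on $U$.

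The equivariant map $\widetilde U\to\mathsf H(k,m)$ shows that the pullback of $\nu$ to $U$ is also pulled back from $\mathsf H(k,m)/G$. This complex of dimension $m-k$ thus has a nonzero cohomology class of degree $n$. Hence $m-k\ge n$. ∎

### C.3 Proof of Part (ii)

By Facts A–C, there are equivariant maps

$$\mathcal C_{\rm box}\to\mathrm{Conf}_k\to X_k\to\mathsf H(k,m).$$

The rest of the proof applies to either class $\mathcal C$ once it maps equivariantly to $\mathsf H(k,m)$.

**The regularizer.** Take $c$ from Lemma 3 with $A=\mathcal C$, and take $\widehat V$ from Lemma 4. Let $\chi:\mathbb R^{N_0}\to[0,1]$ be smooth, compactly supported in $O$, and equal to one near the moment vectors of $\mathcal C$. Define

$$S(z)=\chi(z)\,\vartheta\big(c(\widehat V(z)),\widehat V(z)\big),$$

extended by zero outside $O$. By equivariance, this does not depend on the ordering of $\widehat V(z)$.

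The map $S$ is smooth, and $S(M(f_V))$ recovers $V$ for every $V\in\mathcal C$. Fix $C\ge1$ bounding $|S|$ and $\|DS\|$. For $N\ge N_0$, let $S$ depend only on the first $N_0$ coordinates, so that $C$ is independent of $N$. Set

$$R(\theta,z)=|\theta-S(z)|^2+|\theta-S(z)|^4.$$

**The number of special neurons.** Let $\Pi$ project onto the orthogonal complement of $g_1,\dots,g_N$. The functions $\mathbf 1\{w^\top\tilde x>0\}\,q^\top\tilde x$ with $|w|=|q|=1$ form a compact subset of $L^2$. Choose $N\ge N_0$ so large that their images under $\Pi$ have norm at most $\eta=1/(4C^2)$.

Along a segment in parameter space, the derivative of $f(x;\theta)$ is almost everywhere

$$\sum_l\mathbf 1\{w_l^\top\tilde x>0\}\,q_l^\top\tilde x,\qquad q_l=\dot a_lw_l+a_l\dot w_l.$$

The Cauchy–Schwarz inequality gives $\sum_l|q_l|\le|\theta||\dot\theta|$. Integrating,

$$\|\Pi f(\cdot\,;\theta)-\Pi f(\cdot\,;\theta')\|\le\eta\max\{|\theta|,|\theta'|\}\,|\theta-\theta'|.\tag{3}$$

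**Stationary points.** Put $z^*=M(f_V)$ and $\theta^*=S(z^*)$. The objective (1) equals

$$\mathcal E(\theta)+|z-z^*|^2+R(\theta,z),\qquad \mathcal E(\theta)=\|\Pi f(\cdot\,;\theta)-\Pi f(\cdot\,;\theta^*)\|^2.$$

It is uniformly coercive and satisfies Assumption 1. Let $(\theta,z)$ be stationary, and write $\Delta=\theta-S(z)$ and $\zeta=(2+4|\Delta|^2)\Delta$. Stationarity gives

$$-\zeta\in\partial\mathcal E(\theta),\qquad 2(z-z^*)=DS(z)^\top\zeta.$$

The second equation implies $|S(z)-\theta^*|\le\min\{2C,C^2|\zeta|/2\}$. By (3), every element of $\partial\mathcal E(\theta)$ has norm at most $2\eta^2\max\{|\theta|,|\theta^*|\}^2|\theta-\theta^*|$. Therefore

$$|\zeta|\le2\eta^2(|\Delta|+C)^2\big(|\Delta|+\min\{2C,C^2|\zeta|/2\}\big).$$

If $|\Delta|\ge1$, this gives $4|\Delta|^3\le24\eta^2C^3|\Delta|^3$, which is false. So $|\Delta|<1$. Using $|\Delta|\le|\zeta|/2$, we obtain $|\zeta|\le8\eta^2C^4|\zeta|=|\zeta|/2$.

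Thus $\zeta=0$ and $(\theta,z)=(\theta^*,z^*)$. At this point the objective is zero, the student equals the teacher, and the special neurons are inactive. These points are bounded over $\mathcal C$, so Assumption 2 holds. ∎

## D Proof of Theorem 2

### D.1 Proof of Part (i)

**An invariant function without saddles of low index.** For $A\in\mathbb R^{k\times m}$, let $h_1(A)=\|AA^\top-I\|_F^2$. Its zero set $Y$ is a closed manifold, on which $S_k$ acts freely by permuting rows.

At a critical point of $h_1$, all singular values are zero or one. If such a point is outside $Y$, then $h_1(A)\ge1$ and $\dim\ker A\ge j+1$. For a unit vector $p\in\ker A^\top$ and any $q\in\ker A$,

$$h_1(A+pq^\top)=h_1(A)-2|q|^2+|q|^4.$$

So these critical points have index at least $j+1$.

Choose a Morse function $\mu$ on $Y/S_k$ whose value at each critical point equals its index [22]. Let $\phi$ be smooth and zero on $(-\infty,j+\frac12]$, with $\phi'>0$ elsewhere. The function $h_2=\phi\circ\mu$ on $Y$ has zero set $Y_0=\{\mu\le j+\frac12\}$, and its other critical points have index at least $j+1$.

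Let $\psi\ge0$ be a smooth cutoff equal to one near $0$ and to zero on $[\frac12,\infty)$. For small $\varepsilon>0$, set

$$h(A)=h_1(A)+\varepsilon\,\psi(h_1(A))\,h_2\big((AA^\top)^{-1/2}A\big).$$

Where $h_1<1$, write $A=QA_0$ with $Q$ positive definite and $A_0\in Y$. For fixed $A_0$, the function $h$ is a function of $h_1=\|Q^2-I\|_F^2$ with positive derivative. Its only critical point in $Q$ is therefore $Q=I$. It follows that $h$ is invariant, vanishes exactly on $Y_0$, and has index at least $j+1$ at all other critical points.

By Morse theory, $Y_0/S_k$ has the homotopy type of a complex of dimension at most $j$. Facts B and C give an equivariant map $Y_0\to\mathsf H(k,k+j)$. Let $c(A)$ be the smooth map supplied by Lemma 3.

**The objective.** For $V\in\mathcal R$, let the $i$-th column of $\Psi(V)$ list the monomials of degree less than $k$ in $v_i$. These columns are independent, by polynomial interpolation. The matrix $J=\Psi(\Psi^\top\Psi)^{-1/2}$ has orthonormal columns, which are permuted along with the $v_i$.

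Introduce a matrix parameter $\omega$ with $m$ columns, and put $A=J^\top\omega$. The function

$$\rho(\theta,\omega,V)=h(A)+\|\omega-JA\|_F^2+|\theta-\vartheta(c(A),V)|^2$$

depends only on the orbit of $V$. With $N_0$, $\widehat V$ and $\chi$ as in Appendix C, define

$$L=\lambda\Big\|\sum_{s\le N_0}z_sg_s-f_V\Big\|^2+\chi(z)\,\rho(\theta,\omega,\widehat V(z))+(1-\chi(z))\big(|\theta|^2+\|\omega\|_F^2\big).$$

This objective is smooth, uniformly coercive and satisfies Assumption 1. Up to a term independent of the parameters, its first summand is $\lambda|z-M(f_V)|^2$.

**Stationary points.** Stationarity in $\theta$ gives $\theta=\chi\vartheta$, which is bounded. Since $c$ has compact support, at such a point

$$\langle\nabla_\omega L,\omega\rangle=\chi\big(\langle\nabla h(A),A\rangle+2\|\omega-JA\|_F^2+O(1)\big)+2(1-\chi)\|\omega\|_F^2.$$

This is positive for large $\omega$. So $(\theta,\omega)$ is bounded at stationary points, independently of $\lambda$ and $V$. Stationarity in $z$ then gives $|z-M(f_V)|=O(1/\lambda)$. This proves Assumption 2. For large $\lambda$, it also shows that $\chi=1$ near every stationary point.

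At such a point, $\theta=\vartheta(c(A),\widehat V(z))$ and $\omega=JA$. Fix $z$ and restrict $L$ to the submanifold defined by these two equations. The restriction is $h(A)$ plus a constant. Hence either the index is at least $j+1$, or $A\in Y_0$.

In the latter case $\rho$ attains its minimum value zero, so its derivative in $z$ vanishes and $z=M(f_V)$. The point is a global minimum, and it recovers the teacher by Lemma 1. ∎

### D.2 Proof of Part (ii)

We use a version of the min-max index estimate of [23] for families of functions. Let $G$, $X$, $n$ and the map $X\to\mathcal C_{\rm box}$ be as in Appendix C.2. Let $X'$ be the $(j+1)$-skeleton of $X$, and triangulate $B=X'/G$.

Suppose every stationary point of index at most $j+1$ is a global minimum and recovers the teacher. Put $F(b,\xi)=L_b(\xi)-\min L_b$. This function is continuous and has compact sublevel sets. Define

$$\gamma=\inf_s\max_{b\in B}F(b,s(b)),$$

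where $s:B\to\mathbb R^P$ ranges over continuous maps.

**Step 1: $\gamma=0$.** Suppose $\gamma>0$, and let $K=\{\gamma/2\le F\le\gamma+1\}$. By compactness, we can fix $\kappa,t,\alpha\in(0,1)$ with three properties.

- At points of $K$ with $|\nabla L|\le2\kappa$, the Hessian has at least $j+2$ eigenvalues below $-4\kappa$.
- Moving $\xi$ by at most $t$ from a point of $K$ changes the gradient by at most $\kappa/2$ and the Hessian by at most $\kappa$.
- On $\{F\le\gamma+2\}$, a gradient step of size $\alpha$ lowers $F$ by at least $\alpha|\nabla L|^2/2$.

Take $\varepsilon<\kappa/2$ and a map $s$ with $\max_bF(b,s(b))\le\gamma+\varepsilon$. Approximate the gradient and Hessian at $s(b)$, within $\varepsilon$, by piecewise linear maps $y(b)$ and $H(b)$, with $H$ symmetric. Let $Q(b)$ be the positive semidefinite part of $-H(b)-3\kappa I$. It has rank at least $j+2$ on

$$D=\{b:F(b,s(b))\ge\gamma/2,\ |\nabla L_b(s(b))|\le2\kappa\}.$$

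Consider the vectors $q$ for which $Q(b)(y(b)+q)=0$ at some $b$ with $\operatorname{rank}Q(b)\ge j+2$. They form a semialgebraic set of dimension at most $(j+1)+P-(j+2)<P$. After adding to $y$ a constant vector of norm less than $\varepsilon$, we may therefore assume $Qy\ne0$ on $D$.

On $D$, put $e=-Qy/|Qy|$. Since $Q$ is positive semidefinite and $e$ lies in its range,

$$\langle\nabla L,e\rangle\le2\varepsilon,\qquad e^\top\nabla^2L\,e\le-2\kappa.$$

Let $\beta:B\to[0,1]$ be continuous, zero outside $D$, and equal to one where $F\ge3\gamma/4$ and $|\nabla L|\le\kappa$. Replace $s$ by $s+t\beta e$. This changes $F$ by at most $2\varepsilon-\kappa t^2\beta^2/2$. Then take a gradient step of size $\alpha$.

We distinguish the points with $F<3\gamma/4$, the other points with $|\nabla L|\le\kappa$, and the rest. The resulting continuous map has maximum at most

$$\max\Big\{\frac{3\gamma}4+2\varepsilon,\ \ \gamma+3\varepsilon-\frac{\kappa t^2}2,\ \ \gamma+3\varepsilon-\frac{\alpha\kappa^2}8\Big\}.$$

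This is less than $\gamma$ for small $\varepsilon$, a contradiction.

**Step 2: the obstruction.** All zeros of $F$ recover the teacher. By compactness, points with sufficiently small $F$ give pairs in $\mathcal U$. Step 1 and Lemma 1 thus yield an equivariant map $X'\to\mathsf H(k,k+j)$.

In the barycentric subdivision of $X$, let $X''$ be the subcomplex spanned by the centers of cells of dimension at least $j+2$. It has dimension at most $n-j-2$, and is empty if $j+1=n$. The subdivision is a subcomplex of the join $X'*X''$. So $X$ maps equivariantly to $\mathsf H(k,k+j)*X''$, a free $G$-complex of dimension at most $n-1$.

By Fact C, this complex maps equivariantly to the $(n-1)$-dimensional unit sphere of $W_{k_0}^{\oplus(d-1)}$. That contradicts Fact A. ∎

## E Proofs of Theorem 3 and Corollary 2

Put $K=k/2$ and $r=d-k$. Fix orthonormal vectors $e_1,\dots,e_K$. Let $X$ be the manifold of orthonormal frames $(p_1,\dots,p_K)$ in their orthogonal complement. Each frame defines an orthonormal teacher with weights

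$$\frac{e_i+p_i}{\sqrt2},\quad\frac{e_i-p_i}{\sqrt2},\qquad i\le K.$$

Changing the sign of $p_i$ swaps two neurons, so this map is equivariant for $G=(\mathbb Z/2)^K\subset S_k$.

The quotient $B=X/G$ is the manifold of $K$ ordered orthogonal lines in $\mathbb R^{d-K}$. Let $\ell_i$ be its tautological line bundles, with first Stiefel–Whitney classes $t_i$. Choosing the lines one at a time presents $B$ as a tower of projective bundles. The projective bundle theorem gives $\prod_it_i^{d-K-i}\ne0$. Every exponent is at least $r$, so

$$(t_1\cdots t_K)^r\ne0.$$

This is the top Stiefel–Whitney class of $\nu=\bigoplus_i\ell_i^{\oplus r}$.

It follows that every continuous section of the pullback of $\nu$ to $B\times\mathbb R^P$ vanishes somewhere on $Z$. Otherwise it would be nonzero on a neighborhood $U$ of $Z$. The top class would then vanish on $U$, contradicting Lemma 2.

**Part (i).** Define $y_i\in\mathbb R^m$ by

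$$y_{il}=\operatorname{sgn}(\bar w_l^\top p_i)\,\big(|\bar w_l^\top p_i|-\tau|\bar w_l|\big)_+.$$

Let $\Gamma$ be an $r\times m$ Vandermonde matrix with distinct nodes, so that any set of at most $r$ columns is independent. The vector $\Gamma y_i$ is odd in $p_i$ and unchanged by the other sign changes. Hence $(\Gamma y_i)_{i\le K}$ is a section as above, and it vanishes at some stationary point.

At that point, every nonzero $y_i$ has at least $r+1$ nonzero entries. By Bessel's inequality, each $l$ has $y_{il}\ne0$ for at most $1/\tau^2$ indices $i$. Thus at most $m/(\tau^2(r+1))$ of the vectors $y_i$ are nonzero.

**Part (ii).** Take $\tau^2=1/(100\Lambda)$ and $I=\{i:y_i=0\}$. Part (i) gives $|I|\ge k/4$.

Let $h_3,h_4$ be the normalized univariate Hermite polynomials of degrees three and four, and let $t$ be standard Gaussian. For a Lipschitz function $\varphi$ and unit vectors $p,q$,

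$$\mathbb E[\varphi(q^\top x)h_4(p^\top x)]=(p^\top q)^4\,\mathbb E[\varphi(t)h_4(t)],\qquad \mathbb E[\varphi(t)h_4(t)]=\tfrac12\mathbb E[\varphi'(t)h_3(t)].$$

The last quantity is at most $\operatorname{Lip}(\varphi)/2$ in absolute value. For the ReLU it equals $-1/\sqrt{48\pi}$.

Set $\phi(x)=\sum_{i\in I}h_4(p_i^\top x)$, so that $\|\phi\|^2=|I|$. Then

$$|\langle f_V,\phi\rangle|=\frac{|I|}{2\sqrt{48\pi}}\ge\frac{|I|}{25}.$$

For every nonzero $\bar w_l$, we have $\sum_{i\in I}(\bar w_l^\top p_i/|\bar w_l|)^4\le\tau^2$. If the student's total weight is at most $\Lambda k$, it follows that

$$|\langle f(\cdot\,;\theta),\phi\rangle|\le\frac{\Lambda k\tau^2}2=\frac k{200}\le\frac{|I|}{50}.$$

The Cauchy–Schwarz inequality gives $\|f(\cdot\,;\theta)-f_V\|^2\ge|I|/2500\ge10^{-4}k$.

**Part (iii).** Use $y_{il}=\bar w_l^\top p_i$. Since $m\le r$, the matrix $\Gamma$ is injective, so all $y_i$ vanish at some stationary point. The student is then independent of all the variables $p_i^\top x$. If its error is finite, it is orthogonal to $\phi$ with $I=\{1,\dots,K\}$. Its squared error is therefore at least $K/625\ge10^{-4}k$.

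**The converse.** The class $\mathcal C_{\rm orth}$ is a closed manifold with a free $S_k$-action. Its dimension is $kd-k(k+1)/2$, which is at most $m-k$ when $m\ge kd$. By Facts B and C, it maps equivariantly to $\mathsf H(k,m)$. Appendix C.3 then applies. ∎

**Proof of Corollary 2.** Let $\mathcal A(V)$ concatenate the $T$ outputs. The objective $L(\xi;V)=|\xi-\mathcal A(V)|^2$ satisfies both assumptions, and its only stationary point is $\mathcal A(V)$. Apply part (i) to all $Tm$ neurons with $\tau^2=1/(100\Lambda)$. This gives one teacher and one set $I$ for which the estimate in part (ii) applies to each output. ∎

## F Proof of Proposition 1

The two lower bounds use the activation only through the second claim of Lemma 1.

The functions $\tanh(w^\top\tilde x)$, with $\bar w\ne0$ and the vectors $w$ distinct up to sign, are linearly independent together with the constant function [24]. Recovery therefore forces each $v_i$ to equal some $\pm w_l$, and the map in Appendix A applies unchanged. The same holds for the sigmoid, which is an affine function of $\tanh(t/2)$.

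Exponentials with distinct weight vectors are linearly independent, so recovery forces each $u_i$ to equal some $\bar w_l$. In this case, replace $\operatorname{dist}(w_l,\mathbb Rv_i)$ in Appendix A by $|\bar w_l-u_i|$. ∎
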